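\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator\cl{cl}
\DeclareMathOperator\tr{tr}

\begin{document}

\title{Symmetry does not improve the dimension-free rounding factor of projectively self-concordant barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A projectively self-concordant barrier with parameter $\gamma = (\nu-2)/\sqrt{\nu-1}$ places a convex body between two homothetic ellipsoids with ratio $\nu-1$. If the body is centrally symmetric and the barrier has negative curvature, the ratio can be reduced to $\sqrt{\nu-1}$, in analogy with John's theorem. We show that symmetry alone gives no dimension-free reduction. For every real $\nu > 2$ we construct symmetric bodies of sufficiently high dimension which carry such a barrier and whose Banach--Mazur distance to the ball is arbitrarily close to $\nu-1$. In dimension $n$ the largest possible distance for symmetric bodies is $\min(\nu-1,\sqrt n)$, up to an absolute constant factor. The main tool is an operation which combines any finite number of barriers on convex bodies without increasing the parameter.
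\end{abstract}

\section{Introduction}

The analysis of interior-point methods rests on the fact that a self-concordant barrier describes the shape of its domain. If a convex body carries a barrier with parameter $\nu$, then it contains the Dikin ellipsoid at the analytic center and lies in the same ellipsoid enlarged by the factor $\nu+2\sqrt\nu$ \cite{NN,Jarre}. Hildebrand \cite{H} obtained tighter approximations for the following class of barriers. Throughout, a \emph{convex body} $X$ is a compact convex set with non-empty interior $X^o$, and it is \emph{symmetric} if $X=-X$.

\begin{definition} \label{def:barrier}
Let $\nu \geq 2$, $\kappa = \sqrt{\nu-1}$, and $\gamma = \kappa-\kappa^{-1} = \frac{\nu-2}{\sqrt{\nu-1}}$. For a $C^3$ function $f: X^o \to \mathbb R$ put
\[ G[h,h] = f''[h,h]-f'[h]^2, \qquad C[h,h,h] = f'''[h,h,h]-6f''[h,h]f'[h]+4f'[h]^3. \]
The function $f$ is a \emph{projectively self-concordant barrier} with parameter $\gamma$, or briefly a \emph{projective $\nu$-barrier}, if it tends to $+\infty$ at $\partial X$ and satisfies $G \succ 0$ and $|C[h,h,h]| \leq 2\gamma\, G[h,h]^{3/2}$ at all points of $X^o$ and for all $h$.
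\end{definition}

Equivalently, $F(t,x) = \nu(f(x/t)-\log t)$ is a logarithmically homogeneous self-concordant barrier with parameter $\nu$ on the cone over $X$ \cite[Theorem 1.5]{H}.

Let $d(X)$ be the Banach--Mazur distance from $X$ to the ball. This is the infimum of all $t$ such that $a+E \subset X \subset b+tE$ for some points $a,b$ and some ellipsoid $E=-E$. The inner and outer approximations of \cite{H} show that a body with a projective $\nu$-barrier satisfies
\begin{equation} \label{rounding}
d(X) \leq \nu-1.
\end{equation}
For integer $\nu$ the simplex attains this bound. Every body in $\mathbb R^n$ has a projective $(n+1)$-barrier \cite[Corollary 7.3]{H}, so \eqref{rounding} contains John's inequality $d(X) \leq n$.

For symmetric bodies John \cite{John} proved $d(X) \leq \sqrt n$. One may therefore ask whether \eqref{rounding} also improves to a square root in this case. There is evidence that it should. For barriers with negative curvature, which include the logarithmic barriers of polytopes and spectrahedra, the estimates in \cite{H} yield exactly $d(X) \leq \sqrt{\nu-1}$ (see Lemma \ref{lem:upper}). For the $\ell_p$ balls with $p>2$, Bubeck, Cohen, Lee and Li \cite[Lemma 11]{BCLL} showed that every barrier has $\nu = \Omega(n^{1-2/p}) = \Omega(d(X)^2)$.

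Our first result is that \eqref{rounding} cannot be improved on symmetric bodies for any value of the parameter.

\begin{theorem} \label{thm:exact}
For every real $\nu > 2$ and every $\varepsilon \in (0,1)$ there exists a symmetric convex body $X$, of dimension depending on $\nu$ and $\varepsilon$, which carries a projective $\nu$-barrier and satisfies $d(X) \geq \nu-1-\varepsilon$.
\end{theorem}

By John's theorem such a body must have dimension at least of order $\nu^2$. Our second result is that this dimension suffices if a constant factor is given up. Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal columns.

\begin{theorem} \label{thm:hadamard}
There is an absolute constant $c_0$ with the following property. Let $H$ be a Hadamard matrix of order $n$ and let $\varepsilon \in (0,1]$. Then there is an explicit symmetric convex body $X \subset [-1-\varepsilon,1+\varepsilon]^n$ which contains the columns of $H$ and carries a projective $\nu$-barrier for every $\nu \geq c_0\varepsilon^{-3}\sqrt n$. It satisfies $d(X) \geq \sqrt n/(1+\varepsilon)$.
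\end{theorem}

Thus a symmetric body can be almost as far from the ball as the cube, while its barrier parameter is only of order $\sqrt n$. The cube itself needs a parameter of at least $n$ \cite{NN}.

\begin{corollary} \label{cor:order}
For $n \geq 1$ and $\nu \geq 2$, let $D(n,\nu)$ be the supremum of $d(X)$ over all symmetric convex bodies $X \subset \mathbb R^n$ with a projective $\nu$-barrier. Then
\[ \frac{1}{4c_0}\min(\nu-1,\sqrt n) \leq D(n,\nu) \leq \min(\nu-1,\sqrt n), \qquad \lim_{n\to\infty} D(n,\nu) = \nu-1. \]
\end{corollary}

The bodies in Theorem \ref{thm:exact} have very many long and very many short axes. They cannot be assembled from intervals by the direct product construction of \cite[Section 6]{H}, because it adds the parameters of the factors. We use the following operation instead.

\begin{theorem} \label{thm:sum}
Let $\nu>2$ and $m = \frac{\nu}{\nu-1}$. For $j=1,\dots,N$ let $f_j$ be a projective $\nu$-barrier on a convex body $X_j$, with $\min f_j = f_j(0) = 0$. Then
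\[ f(x_1,\dots,x_N) = -\frac1m\log\Big(1-\sum_{j=1}^N\big(1-e^{-mf_j(x_j)}\big)\Big) \]
is a projective $\nu$-barrier on the closure $X$ of its domain. The set $X$ is a convex body in $X_1\times\dots\times X_N$, and its section by the $j$-th coordinate subspace is $X_j$.
\end{theorem}

Sharpness of ellipsoidal approximations has been studied by Jarre \cite{Jarre} and, for quadratic constraints, by Zhang and Xia \cite{ZX}. Their results concern the ellipsoid defined by a given barrier, whereas $d(X)$ involves all ellipsoids. Closest to our question is the work of Pirau and Hildebrand \cite[Propositions 3 and 5]{PH}, who use \eqref{rounding} on symmetric bodies as a lower bound on the parameter. They observe that for $p$-norm cones of high dimension it is dominated by the quadratic bound of \cite{BCLL}. Theorem \ref{thm:exact} shows that it is nevertheless the best lower bound which depends on $d(X)$ only. We know of no earlier family of symmetric bodies on which $d(X)/\sqrt\nu$ is unbounded.

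Two ideas in the constructions are borrowed. The extremal barriers on intervals are those found in \cite[Section 3]{H}. The fact that vectors which are sparse in two mutually incoherent bases are almost orthogonal is familiar from discrete uncertainty principles \cite{DS}.

In Section \ref{sec:approx} we collect the upper and lower estimates on $d(X)$ and draw some consequences of Theorem \ref{thm:exact}. In Section \ref{sec:potential} we rewrite projective self-concordance in a form suited to sums, and in Section \ref{sec:sum} we prove Theorem \ref{thm:sum}. Theorem \ref{thm:exact} is proven in Section \ref{sec:exact}, and Theorem \ref{thm:hadamard} and Corollary \ref{cor:order} in Section \ref{sec:hadamard}. Section \ref{sec:outlook} lists what remains open.

\section{Inner and outer ellipsoids} \label{sec:approx}

We write $|\cdot|$ for the Euclidean norm and $e_j$ for the standard basis vectors. For $x \in X^o$ and $h \neq 0$ let $\sigma_x(h) = \inf\{t^{-1} \mid t>0,\ x+th \in X\}$. This number is positive because $X$ is bounded. By \cite[Corollary 4.1]{H}, every projective $\nu$-barrier on $X$ therefore satisfies
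\begin{equation} \label{chord}
f'(x)[h]+\kappa^{-1}\sqrt{G(x)[h,h]} \;\leq\; \sigma_x(h) \;\leq\; f'(x)[h]+\kappa\sqrt{G(x)[h,h]}.
\end{equation}
The barrier has \emph{negative curvature} if its homogeneous extension satisfies $F'''[h,h,u] \leq 0$ everywhere, for all $h$ and all $u$ in the cone over $X$. In this case \cite[Lemma 4.4]{H} gives in addition
\begin{equation} \label{negative}
2\sqrt{G(x)[h,h]} \leq \sigma_x(h)+\sigma_x(-h).
\end{equation}
The next lemma is an immediate consequence of these two results.

\begin{lemma} \label{lem:upper}
Let $f$ be a projective $\nu$-barrier on a convex body $X$. Then $d(X) \leq \nu-1$. If $X$ is symmetric and $f$ has negative curvature, then $d(X) \leq \sqrt{\nu-1}$.
\end{lemma}

\emph{Proof:}
The function $\sigma_x$ is the gauge of $X-x$. At the minimizer $x$ of $f$, \eqref{chord} reads $\kappa^{-1}\sqrt G \leq \sigma_x \leq \kappa\sqrt G$, which gives the first claim. In the symmetric case $\sigma_0(h) = \sigma_0(-h)$. Adding the upper bounds in \eqref{chord} for $\pm h$ and using \eqref{negative}, we get $\sqrt G \leq \sigma_0 \leq \kappa\sqrt G$ at the origin.
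\qed

\medskip

All our lower bounds on $d(X)$ come from a standard trace argument.

\begin{lemma} \label{lem:trace}
Let $u_1,\dots,u_n$ be an orthonormal basis of $\mathbb R^n$ and let $a,b>0$. Let $X$ be a symmetric convex body such that $ae_j \in X$ for all $j$ and $|\langle u_i,x\rangle| \leq b$ for all $i$ and all $x \in X$. Then $d(X) \geq a/b$.
\end{lemma}

\emph{Proof:}
Replacing each set $A$ in the definition of $d(X)$ by $\frac12(A-A)$, we see that it suffices to consider inclusions $E \subset X \subset tE$. Let $E = \{x \mid x^TMx \leq 1\}$. Then $a^2M_{jj} \leq t^2$ and $u_i^TM^{-1}u_i \leq b^2$. Hence $n^2 \leq \tr M\cdot\tr M^{-1} \leq n^2t^2b^2/a^2$.
\qed

\medskip

Together with Lemma \ref{lem:upper}, Theorem \ref{thm:exact} has the following consequence.

\begin{corollary}
On the body in Theorem \ref{thm:exact}, every projective $\nu'$-barrier has $\nu' \geq \nu-\varepsilon$. If the barrier has negative curvature, then $\nu' \geq 1+(\nu-1-\varepsilon)^2$. \qed
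\end{corollary}

A similar remark applies to the symmetry parameter $\bar\nu$ of Laddha, Lee and Vempala \cite{LLV}, which enters the mixing bound for the Dikin walk. Its definition requires that $X\cap(2x-X)$ lie between the Dikin ellipsoids of radii $1$ and $\sqrt{\bar\nu}$ at every $x \in X^o$. Taking $x=0$ shows that $\bar\nu \geq (\nu-1-\varepsilon)^2$ for every barrier on our body.

\section{The potential of a barrier} \label{sec:potential}

From now on $\nu>2$ and $m = \frac{\nu}{\nu-1}$. Note that $m-1 = \kappa^{-2}$ and $m-2 = -\gamma/\kappa$. For $\lambda>0$ and $\delta \in \mathbb R$ define
\[ r = \sqrt{\lambda+\delta^2}, \qquad S(\lambda,\delta) = \frac{2r+\delta}{(r+\delta)^2}. \]
The last fraction is positive for $r>|\delta|$, and its derivative with respect to $r$ is $-2r/(r+\delta)^3$. In particular, $S$ is strictly decreasing in $\lambda$. We also have
\begin{equation} \label{Sbounds}
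\delta S < 1, \qquad S \geq \frac{3}{4r},
\end{equation}
because $(r+\delta)^2-\delta(2r+\delta) = r^2$ and $4r(2r+\delta)-3(r+\delta)^2 = (r-\delta)(5r+3\delta)$.

Let $\varphi$ be a $C^3$ function and $c$ a constant such that $\lambda = c-m\varphi$ is positive. We consider the function $f = -\frac1m\log\lambda$. Given a point $x$ and a vector $h$ with $\varphi''(x)[h,h]>0$, we set
\[ \delta = \frac{\varphi'(x)[h]}{\kappa\,\varphi''(x)[h,h]^{1/2}}, \qquad \theta = -\frac{\varphi'''(x)[h,h,h]}{\varphi''(x)[h,h]^{3/2}}. \]

\begin{lemma} \label{lem:pointwise}
At such $x,h$ the forms $G,C$ of $f$ satisfy $G[h,h]>0$, and the inequality $C[h,h,h] \geq -2\gamma G[h,h]^{3/2}$ is equivalent to
\begin{equation} \label{condition}
\theta \leq \gamma S(\lambda,\delta).
\end{equation}
Equality holds in one of these inequalities if and only if it holds in the other.
\end{lemma}

\emph{Proof:}
Let primes denote derivatives along $h$. We have $f' = \varphi'/\lambda$, $f'' = \varphi''/\lambda+mf'^2$, and $f''' = \varphi'''/\lambda+3mf'\varphi''/\lambda+2m^2f'^3$. Therefore, whatever the sign of $\varphi''$,
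\begin{equation} \label{GC}
G = \frac{\varphi''}{\lambda}+\frac{f'^2}{\kappa^2}, \qquad C = \frac{\varphi'''}{\lambda}+3(m-2)\frac{f'\varphi''}{\lambda}+2(m-1)(m-2)f'^3.
\end{equation}
Normalize $h$ by $\varphi''=1$. Then $f' = \kappa\delta/\lambda$, $G = r^2/\lambda^2$, and $\lambda^3C = -\lambda^2\theta-\gamma(3\delta\lambda+2\delta^3)$. Since $\lambda = r^2-\delta^2$, we obtain
\[ \lambda^3(C+2\gamma G^{3/2}) = -\lambda^2\theta+\gamma(r-\delta)^2(2r+\delta) = \lambda^2(\gamma S-\theta). \]
This proves the lemma.
\qed

\medskip

Replacing $h$ by $-h$ changes the signs of $C$, $\delta$ and $\theta$. Hence, if $\varphi'' \succ 0$, the cubic inequality in Definition \ref{def:barrier} holds exactly when \eqref{condition} holds for all $h \neq 0$.

\begin{definition}
Let $f$ be a projective $\nu$-barrier on a convex body, with $\min f = 0$. We call $\varphi = (1-e^{-mf})/m$ its \emph{potential}. It corresponds to $c=1$ in the above notation.
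\end{definition}

For example, $|z|^2/2$ is a potential on the ball $\{z \mid m|z|^2<2\}$, because $\theta=0$.

\begin{lemma} \label{lem:potential}
Every potential satisfies $\varphi'' \succ 0$. Moreover, \eqref{condition} and the inequality $r \leq 1$ hold for all $x$ and all $h \neq 0$.
\end{lemma}

\emph{Proof:}
From \eqref{chord} and $\sigma_x(\pm h)>0$ we get $f'[h]^2 < \kappa^2G[h,h]$. By \eqref{GC} this means that $\varphi'' \succ 0$. Lemma \ref{lem:pointwise} then gives \eqref{condition}.

Restrict $\varphi$ to the chord through $x$ with direction $h$. It has a minimizer in the interior of the chord, and there $r^2 = \lambda \leq 1$. Since $r$ does not depend on the sign of $h$, we may assume that $h$ points from this minimizer towards $x$. Between the two points we have $\varphi' \geq 0$ and $\delta \geq 0$. Differentiating $r^2 = 1-m\varphi+\varphi'^2/(\kappa^2\varphi'')$ along the chord gives
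\begin{equation} \label{monotone}
(r^2)' = -\frac{\varphi'}{\kappa}(\gamma-\delta\theta).
\end{equation}
By \eqref{condition} and \eqref{Sbounds} we have $\delta\theta \leq \gamma$. Thus $r$ does not increase.
\qed

\medskip

The same computation gives a sufficient condition. It is a projective version of the known construction of barriers on sublevel sets of self-concordant functions, see \cite[Section 5.1]{Nes}.

\begin{lemma} \label{lem:sufficient}
Let $X$ be a convex body and let $\varphi: X^o \to [0,1/m)$ be a $C^3$ function which tends to $1/m$ at $\partial X$. Suppose that $\varphi'' \succ 0$ and $|\theta| \leq \frac34\gamma$ for all $x$ and $h \neq 0$. Then $-\frac1m\log(1-m\varphi)$ is a projective $\nu$-barrier on $X$.
\end{lemma}

\emph{Proof:}
Move along a chord away from the minimizer, as in the previous proof. Initially $r \leq 1$. Since $0 \leq \delta < r$, the derivative \eqref{monotone} is non-positive wherever $r \leq \frac43$. Hence $r \leq 1$ throughout. Now \eqref{Sbounds} gives $S \geq \frac34$, and \eqref{condition} follows.
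\qed

\section{Sums of potentials} \label{sec:sum}

Theorem \ref{thm:sum} states that a sum of potentials in separate variables is again a potential. We shall reduce it to the following inequality for two points of the unit ball, which does not involve $\nu$.

\begin{lemma} \label{lem:ball}
Let $x,y \in \mathbb R^N$ satisfy $|x|<1$, $|y| \leq 1$, and $y_j \leq x_j$ for all $j$. Then
\[ 2\sum_{j=1}^N\frac{2+x_j}{(1+x_j)^2}(x_j-y_j)^3 \leq 3|x-y|^2+1-|x|^2. \]
\end{lemma}

\emph{Proof:}
We first consider scalars $x \in (-1,1)$ and $y \in [-1,x]$. Put $\ell = 1+x$ and $t = (x-y)/\ell \in [0,1]$, so that $1+y = \ell(1-t)$. Define
\[ e = e(x,y) = \frac{2(2+x)}{(1+x)^2}(x-y)^3-3(x-y)^2 = \ell t^2\big(2t-\ell(3-2t)\big). \]
Expanding in $\ell$ and $t$ one obtains the identities
\begin{align}
e+tx^2-t(1+t)y^2 &= -t^2-\ell^2t^2(1-t)(2-t), \label{id1} \\
e+x^2-y^2 &= 2t(1+y)(y-t). \label{id2}
\end{align}
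We claim that
\begin{equation} \label{others}
e+kx^2-k(1+k)y^2 \leq 0 \qquad \text{if } y \geq -1/\sqrt2 \text{ and } k \in [0,1].
\end{equation}
For such $y$ we have $\ell(1-t) > \frac27$. Moreover $7t(1-t) < 3-2t$ for all real $t$. Hence $2t(1-t) < \ell(1-t)(3-2t)$, and $e \leq 0$. This proves \eqref{others} if $|x| \leq |y|$. Otherwise $x>|y|$, and we distinguish three cases.
\begin{itemize}
\item Let $y \leq 0$. Then $e+k(x^2-y^2) \leq e+x^2-y^2 \leq 0$ by \eqref{id2}.
\item Let $0<y \leq x/3$. The right-hand side of \eqref{id2} is at most $(1+y)y^2/2 \leq y^2$, which is \eqref{others} for $k=1$. Since $x^2 \geq 3y^2$, the left-hand side of \eqref{others} is non-decreasing in $k \in [0,1]$.
\item Let $x/3<y<x$. Then $\frac{2(2+x)(x-y)}{(1+x)^2} \leq \frac43\big(1-\frac{1}{(1+x)^2}\big) \leq 1$, and so $e \leq -2(x-y)^2$. Maximizing over $x$ gives $kx^2-2(x-y)^2 \leq \frac{2k}{2-k}y^2 \leq k(1+k)y^2$.
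\end{itemize}
This proves \eqref{others}.

Now let $x,y$ be vectors as in the lemma, and let $y_1$ be the smallest coordinate of $y$. Then $y_j \geq -1/\sqrt2$ for $j \geq 2$. Let $k$ be the value of $t$ for the pair $(x_1,y_1)$. Adding \eqref{id1} for $j=1$ and \eqref{others} for $j \geq 2$, we get
\[ \sum_j e(x_j,y_j) \leq -k^2-k|x|^2+k(1+k)|y|^2 \leq k(1-|x|^2) \leq 1-|x|^2. \]
This is the desired inequality.
\qed

\medskip

\emph{Proof} (of Theorem \ref{thm:sum}):
Let $\varphi_j$ be the potential of $f_j$. Put $\varphi(x) = \sum_j\varphi_j(x_j)$ and $\lambda = 1-m\varphi$, so that $f = -\frac1m\log\lambda$. By Lemma \ref{lem:potential} we have $\varphi'' \succ 0$. The domain $\{x \in \prod_jX_j^o \mid \lambda>0\}$ is therefore open, convex and bounded, and its coordinate sections are the $X_j^o$. Since $0 \leq \varphi_j \leq \varphi$ and $\varphi_j \to 1/m$ at $\partial X_j$, the function $\lambda$ tends to zero at the boundary of this domain. It remains to verify \eqref{condition}.

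Fix $x$ and $h$ with $\varphi''(x)[h,h]=1$. Write $h = (p_1h_1,\dots,p_Nh_N)$ with $p_j \geq 0$ and $\varphi_j''(x_j)[h_j,h_j]=1$. Then $p=(p_j)$ is a unit vector. Let $\lambda_j,\delta_j,\theta_j,r_j$ be the quantities associated with $\varphi_j$, $x_j$ and $h_j$. We have
\[ \delta = \sum_jp_j\delta_j, \qquad \theta = \sum_jp_j^3\theta_j, \qquad 1-\lambda = \sum_j(1-\lambda_j). \]
Define $R>0$ by $R^2 = \lambda+\sum_j\delta_j^2 = 1-\sum_j(1-r_j^2)$. As all $r_j$ are at most $1$, we have $|\delta_j| < R \leq r_j$ for every $j$. Put $\xi_j = \delta_j/R$, so that $|\xi|<1$. Condition \eqref{condition} for $\varphi_j$ and the monotonicity in $r$ of the fraction defining $S$ give
\begin{equation} \label{thetasum}
\theta \leq \frac{\gamma}{R}\sum_j\frac{2+\xi_j}{(1+\xi_j)^2}\,p_j^3.
\end{equation}
Let $q = \delta/R = \langle\xi,p\rangle$, $w = r/R$, and $s = w+q>0$. Then $1-|\xi|^2 = \lambda/R^2 = w^2-q^2$, and hence
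\[ |\xi-sp|^2 = |\xi|^2+(s-q)^2-q^2 = 1. \]
Lemma \ref{lem:ball}, applied to the points $\xi$ and $\xi-sp$, yields
\[ 2s^3\sum_j\frac{2+\xi_j}{(1+\xi_j)^2}\,p_j^3 \leq 3s^2+s(w-q) = 2s(2w+q). \]
Inserting this into \eqref{thetasum} we obtain $\theta \leq \gamma(2w+q)/(Rs^2) = \gamma S(\lambda,\delta)$.
\qed

\section{Symmetric bodies with almost extremal rounding factor} \label{sec:exact}

In this section we prove Theorem \ref{thm:exact}. We place a long interval on each vector of one orthonormal basis and a short interval on each vector of another. The potentials of both intervals will be exactly quadratic near the origin. As a result, only a bounded number of basis vectors matter at any given point.

\begin{lemma} \label{lem:profiles}
For every sufficiently small $\tau>0$ there are even potentials $\alpha$ on $(-L_\alpha,L_\alpha)$ and $\beta$ on $(-L_\beta,L_\beta)$ such that $\alpha(t) = \beta(t) = t^2/2$ for $|t| \leq \tau$, and $\beta(t) \geq t^2/2$ on the whole interval. As $\tau \to 0$ we have $L_\alpha \to \kappa$ and $L_\beta \to \kappa^{-1}$.
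\end{lemma}

\emph{Proof:}
Let $\chi(t) = \max(0,t/\tau-1)$. On $[0,2\tau]$ consider the two initial value problems
\begin{equation} \label{ode}
\varphi''' = \pm\chi(t)\,\gamma\,(\varphi'')^{3/2}S(\lambda,\mp\delta), \qquad \varphi(0) = \varphi'(0) = 0,\quad \varphi''(0) = 1,
\end{equation}
where $\lambda = 1-m\varphi$ and $\delta = \varphi'/(\kappa\sqrt{\varphi''})$. Near $(0,0,1)$ the right-hand side is smooth in $(\varphi,\varphi',\varphi'')$, continuous in $t$, and bounded uniformly in $\tau$. For small $\tau$ the solution thus exists on $[0,2\tau]$ and stays within $O(\tau)$ of its initial data. It equals $t^2/2$ on $[0,\tau]$.

By Lemma \ref{lem:pointwise}, the function $f = -\frac1m\log\lambda$ satisfies $G>0$ and $|C| \leq 2\gamma G^{3/2}$ on $[0,2\tau]$, and $C = \pm2\gamma G^{3/2}$ at $t=2\tau$. Put $p = f'(2\tau) = O(\tau)$ and $g = \sqrt{G(2\tau)} = 1+O(\tau)$. Continue $f$ by
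\[ f(2\tau+s) = f(2\tau)-\frac1\nu\log\big(1-s(p\pm\kappa g)\big)-\frac{\nu-1}{\nu}\log\big(1-s(p\mp\kappa^{-1}g)\big), \qquad s \geq 0. \]
This is the solution of $C = \pm2\gamma G^{3/2}$, $G>0$, with the given initial data \cite[Lemma 3.1 and Corollary 3.2]{H}. The continuation is therefore of class $C^3$. It tends to $+\infty$ at $t = 2\tau+(p+\kappa^{\pm1}g)^{-1}$, and this number tends to $\kappa^{\mp1}$ as $\tau \to 0$.

The even extension of $f$ is a projective $\nu$-barrier on a bounded interval, with minimum $0$. Let $\alpha$ be its potential for the lower signs and $\beta$ its potential for the upper signs. By Lemmas \ref{lem:pointwise} and \ref{lem:potential}, the differential equation in \eqref{ode} continues to hold for $t>2\tau$ with $\chi=1$. Hence $\beta''' \geq 0$ for $t \geq 0$, and $\beta(t) \geq t^2/2$.
\qed

\medskip

\emph{Proof} (of Theorem \ref{thm:exact}):
Since $\kappa^2 = \nu-1$, we can fix $\tau$ and $a \in (0,L_\alpha)$ such that $a/L_\beta \geq \nu-1-\varepsilon$. Fix also $\eta>0$ such that $m\alpha(a) < 1-\eta$.

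Let $n$ be a large power of $2$, and let $u_1,\dots,u_n$ be the rows of a Hadamard matrix divided by $\sqrt n$. Write $y_i = \langle u_i,x\rangle$. On the open convex set
\[ P = \{x \in \mathbb R^n \mid |x_j|<L_\alpha,\ |y_i|<L_\beta \ \text{ for all } i,j\} \]
define the even function
\[ \varphi(x) = \sum_j\alpha(x_j)+\sum_i\Big(\beta(y_i)-\frac{y_i^2}{2}\Big), \qquad \lambda = 1-\eta-m\varphi. \]
Let $\Omega$ be the connected component of the origin in $\{x \in P \mid \lambda>0\}$. We show that for large $n$ the function $f = -\frac1m\log\lambda$ is a projective $\nu$-barrier on $X = \cl\Omega$. Below, $o(1)$ denotes quantities which tend to zero as $n \to \infty$, uniformly in the point $x \in \Omega$ and in the direction $h$.

\medskip

\emph{Local form of $\varphi$.} By convexity, $\alpha(t) \geq t^2/B$ with $B = 2L_\alpha/\tau$. The second sum in $\varphi$ is nonnegative and $\varphi<1$ on $\Omega$, so $|x|^2 \leq B$ on $\Omega$. Fix $x \in \Omega$. Each of the index sets
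\[ J = \{j \mid |x_j| \geq \tau\}, \qquad I = \{i \mid |y_i| \geq \tau\} \]
has at most $B/\tau^2$ elements. Since $|\langle u_i,e_j\rangle| = n^{-1/2}$, the Gram matrix $\Gamma$ of the vectors $e_j$, $j \in J$, and $u_i$, $i \in I$, differs from the identity by $o(1)$ in the operator norm.

Introduce linear coordinates $(w,z)$ on $\mathbb R^n$, where $w = ((x_j)_{j\in J},(y_i)_{i\in I})$ and $z$ is the component of $x$ orthogonal to these vectors. Then $|x|^2 = w^T\Gamma^{-1}w+|z|^2$. In a neighbourhood of the fixed point we therefore have $\varphi = \varphi_0+q$, where
\[ \varphi_0 = \sum_{j\in J}\alpha(x_j)+\sum_{i\in I}\beta(y_i)+\frac{|z|^2}{2}, \qquad q = \frac12\big(w^T\Gamma^{-1}w-|w|^2\big). \]
The function $\varphi_0$ is a sum of potentials in separate variables.

As $|w|^2 \leq 2B$, we have $q(x) = o(1)$. For large $n$ the number $\lambda_0 = 1-m\varphi_0(x)$ thus satisfies
\begin{equation} \label{slack}
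\lambda(x)+\tfrac34\eta \leq \lambda_0 \leq 1.
\end{equation}
In particular, $x$ lies in the domain on which $\varphi_0$ is a potential by Theorem \ref{thm:sum}. Furthermore, each summand of $\varphi_0(x)$ is at most $(1-\frac34\eta)/m$. Hence the coordinates of $w$ lie in compact subintervals of $(-L_\alpha,L_\alpha)$ and $(-L_\beta,L_\beta)$, respectively, which depend neither on $x$ nor on $n$. The remaining $x_j$ and $y_i$ are smaller than $\tau$ in modulus. It follows that $\cl\Omega \subset P$, and so $\lambda$ tends to zero at $\partial\Omega$.

\medskip

\emph{Self-concordance.} On the compact subintervals just mentioned, $\alpha''$ and $\beta''$ are bounded below by a positive constant. Normalize $h$ by $\varphi_0''(x)[h,h]=1$. Then the $w$-component of $h$ is bounded, so $q'(x)[h]$ and $q''[h,h]$ are $o(1)$, while $q'''=0$. In particular $\varphi'' \succ 0$ on $\Omega$ for large $n$.

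Let $\delta_0,\theta_0$ and $\delta,\theta$ be the quantities associated with $\varphi_0$ and $\varphi$, respectively. Lemma \ref{lem:potential} gives $|\delta_0| \leq 1$ and $\theta_0 \leq \gamma S(\lambda_0,\delta_0)$. Hence
\[ \delta = \delta_0+o(1), \qquad \theta \leq (1+o(1))\,\gamma S(\lambda_0,\delta_0). \]
On the other hand, \eqref{slack}, the monotonicity of $S$, and its uniform continuity on compact sets give
\[ S(\lambda,\delta) \geq S(\lambda_0-\tfrac12\eta,\delta) = (1+o(1))\,S(\lambda_0-\tfrac12\eta,\delta_0). \]
The ratio $S(\lambda_0-\frac12\eta,\delta_0)/S(\lambda_0,\delta_0)$ is continuous and greater than $1$ on the compact set $[\frac34\eta,1]\times[-1,1]$. Its minimum is thus greater than $1$, and \eqref{condition} holds for all large $n$. By Lemma \ref{lem:pointwise}, $f$ satisfies both differential inequalities of Definition \ref{def:barrier} on $\Omega$.

\medskip

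\emph{Convexity of $\Omega$.} Consider the pairs $(x,x') \in \Omega\times\Omega$ such that the segment $[x,x']$ lies in $\Omega$. They form a non-empty open set. On each such segment $\varphi$ is convex, and hence bounded by $\max(\varphi(x),\varphi(x'))$. This bound passes to limits, because $\varphi$ is continuous on the convex set $P$. The set of these pairs is therefore also closed in the connected space $\Omega\times\Omega$. So $\Omega$ is convex, $X$ is a symmetric convex body, and $f$ is a projective $\nu$-barrier on it.

\medskip

\emph{Distance to the ball.} Let $a/\sqrt n<\tau$. Then $\varphi(te_j) = \alpha(t)$ for $|t| \leq a$, and hence $ae_j \in X$. Since $X \subset P$, Lemma \ref{lem:trace} gives $d(X) \geq a/L_\beta \geq \nu-1-\varepsilon$.
\qed

\section{Examples of optimal dimension} \label{sec:hadamard}

The previous construction needs a dimension so high that the two bases hardly interact. In dimension of order $\nu^2$ we estimate their interaction directly, by means of the $\ell_6$ norm.

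\medskip

\emph{Proof} (of Theorem \ref{thm:hadamard}):
Put $k = \sqrt n$ and $U = H/k$, which is an orthogonal matrix. Define functions $a$ on $\mathbb R$ and $b$ on $[0,1)$ by
\[ a''(t) = \frac{1}{1+t^2}, \qquad b''(s) = \frac{s^4}{(1-s)^2}, \qquad a(0)=a'(0)=b(0)=b'(0)=0. \]
On the set $\{x \mid \|Ux\|_\infty<1+\varepsilon\}$ consider
\[ \Psi(x) = \sum_ja(x_j)+\frac{|x|^2}{2k}+\sum_ib(s_i), \qquad s_i = \frac{\max(0,|(Ux)_i|-1)}{\varepsilon}. \]
This function is even, nonnegative, strongly convex and of class $C^3$, and it tends to $+\infty$ at the boundary of its domain. Let $Y = \{x \mid \Psi(x) \leq 3k\}$ and $X = UY$. The vector $U(ke_j)$ is the $j$-th column of $H$. Since $|a'|<\pi/2$, we get $\Psi(ke_j) = a(k)+k/2<3k$. Thus $X$ satisfies the claimed inclusions, and Lemma \ref{lem:trace} gives $d(X) = d(Y) \geq k/(1+\varepsilon)$.

Fix $x \in Y^o$ and $h$ with $\Psi''(x)[h,h]=1$. Put $g = Uh/\varepsilon$ and $w_j = (1+x_j^2)^{-1}+k^{-1}$. Then
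\begin{equation} \label{unit}
\sum_jw_jh_j^2+\sum_ib''(s_i)g_i^2 = 1.
\end{equation}

We first show that $\|Uh\|_6 \leq 4$. Let $J = \{j \mid |x_j|>1\}$ and write $h = h^0+h^1$, where $h^1$ is supported on $J$ and $h^0$ on its complement. By \eqref{unit} we have $|h^0|^2 \leq 2$ and $|h^1|^2 \leq k$. Since $a(1) = \frac\pi4-\frac12\log2>0.4$, convexity gives $\sqrt{1+t^2} \leq 4a(t)$ for $|t| \geq 1$. By the arithmetic-geometric mean inequality,
\[ \frac{1}{w_j} \leq \frac12\sqrt{k(1+x_j^2)} \leq 2\sqrt k\,a(x_j), \qquad j \in J. \]
Therefore $\|h^1\|_1^2 \leq \sum_{j\in J}w_j^{-1} \leq 6k^{3/2}$. The entries of $U$ have modulus $1/k$, so $\|Uh^1\|_\infty^2 \leq 6k^{-1/2}$ and
\[ \|Uh^1\|_6^6 \leq \|Uh^1\|_\infty^4\,|h^1|^2 \leq 36. \]
Hence $\|Uh\|_6 \leq \sqrt2+36^{1/6} \leq 4$.

We now bound the third derivative. We have
\[ 0 \leq b'''(s) = \frac{(4-2s)s^3}{(1-s)^3} \leq 4\Big(\frac{s}{1-s}\Big)^3 = 4\big(s+\sqrt{b''(s)}\big)^3. \]
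By \eqref{unit} the vector $(\sqrt{b''(s_i)}\,g_i)_i$ has $\ell_3$ norm at most $1$. H\"older's inequality and $s^4 \leq b''(s)$ give
\[ \sum_i|s_ig_i|^3 \leq \Big(\sum_is_i^4g_i^2\Big)^{3/4}\Big(\sum_ig_i^6\Big)^{1/4} \leq (4/\varepsilon)^{3/2}. \]
By Minkowski's inequality, $\sum_ib'''(s_i)|g_i|^3 \leq 4(1+2\varepsilon^{-1/2})^3 \leq 108\,\varepsilon^{-3/2}$. Moreover $|a'''| \leq 2(a'')^{3/2}$, so the first sum in $\Psi$ contributes at most $2$. Altogether
\[ |\Psi'''(x)[h,h,h]| \leq 110\,\varepsilon^{-3/2}. \]

We apply Lemma \ref{lem:sufficient} to $\varphi = \Psi/(3km)$ on $Y$. Since $m<2$, this function satisfies $|\theta| \leq 110\sqrt{6k}\,\varepsilon^{-3/2}$. As $\gamma^2>\nu-3$, the last bound is at most $\frac34\gamma$ whenever $\nu \geq c_0\varepsilon^{-3}k$ with $c_0 = 1.3\cdot10^5$. For such $\nu$ the function $-\frac1m\log(1-\frac{\Psi}{3k})$ is a projective $\nu$-barrier on $Y$. Composing it with $U^T$ gives one on $X$.
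\qed

\medskip

\emph{Proof} (of Corollary \ref{cor:order}):
The upper bound follows from Lemma \ref{lem:upper} and John's theorem. The ball carries the projective $2$-barrier $-\frac12\log(1-|x|^2)$, so $D(n,\nu) \geq 1$. This settles the case $\nu=2$, and we assume $\nu>2$.

The barriers constructed for Theorems \ref{thm:exact} and \ref{thm:hadamard} are even. After subtracting a constant, we may combine such a barrier by Theorem \ref{thm:sum} with the barrier whose potential is $|z|^2/2$. This gives a symmetric body of any higher dimension which carries a projective $\nu$-barrier and has the original body as a central section. The distance $d$ does not increase when passing to central sections of symmetric bodies. Hence the lower bounds furnished by both theorems persist in all higher dimensions. Theorem \ref{thm:exact} then gives the limit.

Finally, put $t = \min(\nu/c_0,\sqrt n)$. It suffices to show $D(n,\nu) \geq t/4$, which is clear if $t<1$. Otherwise let $k$ be the largest power of $2$ not exceeding $t$. A Hadamard matrix of order $k^2 \leq n$ exists, and $\nu \geq c_0k$. Theorem \ref{thm:hadamard} with $\varepsilon=1$ gives $D(n,\nu) \geq k/2 \geq t/4$.
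\qed

\section{Outlook} \label{sec:outlook}

The factor $\nu-1$ of \cite{H} is the best dimension-free rounding factor for every value of the parameter. This remains true if the body is symmetric and the ellipsoid may be chosen freely. The square root bound for symmetric bodies thus needs an additional hypothesis, such as negative curvature.

Some quantitative questions remain. We made no attempt to optimize $c_0$, and we do not know whether $D(n,\nu)$ is asymptotically equal to $\min(\nu-1,\sqrt n)$ when $\nu$ and $\sqrt n$ grow at the same rate. Nor do we know whether a symmetric body can satisfy $d(X) = \nu-1$ exactly for some $\nu>2$.

\end{document}
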